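# Adaptation bounds for local wavelet rules over Besov classes of unbounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sart has shown that one estimator of a density on $[0,1]$ can be minimax under $\mathbb L^p$ loss, up to logarithms, over a scale of Besov classes that includes the unbounded case $\alpha<1/\pi$. We prove that local wavelet rules cannot do this. These rules compute each coefficient, in an arbitrary way, from the empirical wavelet coefficients in a polynomially small window, at resolutions not much finer than its own. If such a rule has the optimal exponent on Hölder classes of arbitrarily small smoothness, it has no polynomial rate on any class of the scale with $\alpha<1/\pi$. For one Hölder class and one such Besov class, we find all attainable pairs of exponents, for every window size. The results cover piecewise polynomial bases and compactly supported $C^1$ wavelets, for smoothness below the number of vanishing moments.

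**Keywords and phrases:** Density estimation, adaptation, lower bounds, wavelet thresholding, Besov spaces.

**Contents:** 1. Introduction. 2. Adaptation results. 3. Estimation procedures. 4. Proofs.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with a common density $f$ on $[0,1]$. Given $p\in[1,\infty)$, we measure the performance of an estimator $\hat f_n$ on a class $\mathcal F$ by

$$\mathcal R(\hat f_n,\mathcal F)=\sup_{f\in\mathcal F}\mathbb E_f\big[\|\hat f_n-f\|_p^p\big]^{1/p}.$$

We take for $\mathcal F$ a ball of a Besov space $\mathcal B^\alpha_{\pi,\infty}$, and ask which estimators can have the optimal rate on several balls at once.

When $\alpha>1/\pi$, the densities are bounded. Thresholding the empirical wavelet coefficients one by one is then optimal up to logarithmic factors [DJKP96]. Blocks of polylogarithmic length remove these factors in many cases [HKP98, CC05]. In the Gaussian sequence model, Cai [Cai08] proved that term-by-term rules must pay a logarithm for adaptation, and determined how many coefficients must be pooled to avoid it.

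The range $1/\pi-1/p<\alpha<1/\pi$ contains unbounded densities. Birgé [Bir14] showed that the usual rate can fail there. Sart [Sar21] found the minimax exponent and attained it with an adaptive estimator, whose penalty involves local empirical variances. Estimated variances also appear in [JLL04, BTWB10, RBRTM11]. The analyses of the classical wavelet rules, in contrast, require a bound on $\|f\|_\infty$; see Section 2.1 of [Bir14]. This leaves open whether other thresholds, other shrinkage functions or longer blocks could reproduce Sart's theorem.

We show that they cannot. We consider all rules in which a coefficient at level $j$ is a measurable function of the empirical coefficients in a window of length about $\max\{n^{-\delta},2^{-j}\}$, up to level $j+o(\log n)$. Suppose that $\delta>0$ and that the rule has the optimal exponent $\beta/(1+2\beta)$ on a Hölder class of order $\beta$. Then its exponent on every class with $\alpha<1/\pi$ is at most $\beta/(1+2\beta)$, however large $\alpha$ is. Theorem 1 gives the exact trade-off between the two exponents. We know of no earlier polynomial lower bound for these rules in this model.

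Both locality and adaptation are needed for this obstruction. We prove that term-by-term thresholding with deterministic thresholds attains the minimax exponent once that exponent is known. Full adaptation, up to logarithms, is possible if the rule may read a whole resolution level. It is also possible if each coefficient comes with the number of observations near its support.

The lower bound rests on the fact that the sampling noise of a high plateau can be imitated by a rough density close to 1. A related confusion between a rough mean and a variance was used in regression by [WBCL08]. Here the window contains a power of $n$ coefficients, and their law is not Gaussian. We therefore need an imitation that is accurate in total variation to an arbitrary polynomial order (Lemma 1).

Section 2 states the main results. Section 3 describes the estimators that match the lower bound, and Section 4 contains the proofs.

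## 2. Adaptation results

### 2.1. Besov classes

Let $\alpha>0$ and $\pi\in(0,\infty]$, and let $\Delta_y^k$ be the difference operator of step $y$ and order $k=\lfloor\alpha\rfloor+1$. We write $\mathcal B^\alpha_\pi(R)$ for the set of densities on $[0,1]$ such that

$$\|\Delta_y^kf\|_{\mathbb L^\pi([0,1-ky])}\le Ry^\alpha\qquad\text{for all }0<y<1/k.$$

The classes with $\pi=\infty$ are called Hölder classes.

We fix $p\in[1,\infty)$ and an integer $r\ge0$. The pair $(\alpha,\pi)$ is *admissible* if $(1/\pi-1/p)_+<\alpha<r+1$. We then put

$$s=\frac1\pi-\alpha<\frac1p,\qquad \psi=\min\Big\{\frac{\alpha}{1+2\alpha},\ \frac{1/p-s}{1-2s+s_+}\Big\}.$$

The minimax risk over $\mathcal B^\alpha_\pi(R)$ is $n^{-\psi}$ up to logarithmic factors [DJKP96, Sar21]. We call a sequence of estimators *near-minimax* on this class if its risk is at most $n^{-\psi+o(1)}$.

### 2.2. Local rules

Let $(\varphi_\lambda)$ be an orthonormal basis of $\mathbb L^2([0,1])$, whose indices are grouped into levels $\Lambda_j$, $j\ge j_0$. The scaling functions are included in $\Lambda_{j_0}$. For $\lambda\in\Lambda_j$, we normalize the coefficients as

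$$\theta_\lambda(g)=2^{j/2}\int g\varphi_\lambda,\qquad \hat\theta_\lambda=\frac{2^{j/2}}n\sum_{i=1}^n\varphi_\lambda(X_i).$$

We make three assumptions throughout.

* **(W1)** Each $\lambda\in\Lambda_j$ has a location $x_\lambda\in2^{-j}\mathbb Z\cap[0,1)$, and each location is used between 1 and $C_0$ times. We have $|\varphi_\lambda|\le C_02^{j/2}\mathbb 1_{S_\lambda}$, where $S_\lambda=\{x\in[0,1]:|x-x_\lambda|\le C_02^{-j}\}$. If $j>j_0$, then $\int\varphi_\lambda=0$.
* **(W2)** There is a finite-dimensional space $V\subset C^1([0,1])$ with the following property. For $\lambda\in\Lambda_j$, the restriction of $\varphi_\lambda$ to any dyadic interval of length at most $2^{-j-1}$, rescaled to $[0,1]$, belongs to $V$.
* **(W3)** For $f$ in an admissible class $\mathcal B^\alpha_\pi(R)$, the expansion of $f$ converges to $f$ in $\mathbb L^p$. Moreover, $(2^{-j}\sum_{\lambda\in\Lambda_j}|\theta_\lambda(f)|^\pi)^{1/\pi}\le C2^{-j\alpha}$, with $C$ independent of $f$ and $j$.

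These are classical properties of the Haar basis ($r=0$) and of Alpert's bases [Alp93], which span the piecewise polynomial spaces of [Sar21]. They also hold for the $C^1$ wavelets on the interval of [CDV93] with $r+1$ vanishing moments. In that case, $V$ is spanned by the restrictions to $[0,1]$ of the translates of the scaling function. For (W3), see Chapter 3 of [Coh03].

**Definition.** Let $\delta\in[0,1]$. A sequence $(\hat f_n)$ of estimators with values in $\mathbb L^p$ is *$\delta$-local* if there are integers $0\le L_n=o(\log n)$ such that the following holds. For every $j$ and $\lambda\in\Lambda_j$, the coefficient $\theta_\lambda(\hat f_n)$ is a measurable function of those $\hat\theta_{\lambda'}$ that have level at most $j+L_n$ and satisfy

$$S_{\lambda'}\subset\big\{x:\ |x-x_\lambda|\le2^{L_n}\max\{n^{-\delta},2^{-j}\}\big\}.$$

This function may depend on $n$, on $\lambda$ and on the classes under study. No shrinkage, monotonicity or continuity is required.

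Term-by-term rules and rules on polylogarithmic blocks are 1-local when their tuning constants are deterministic. The family grows as $\delta$ decreases. For $\delta>0$, the definition gives no access to empirical variances or to a global estimate of $\|f\|_\infty$.

### 2.3. Attainable exponents

In this subsection we fix two admissible classes

$$\mathcal H=\mathcal B^\beta_\infty(R'),\qquad \mathcal B=\mathcal B^\alpha_\pi(R)\quad\text{with }\alpha<1/\pi,$$

where $R,R'>0$. The numbers $s\in(0,1/p)$ and $\psi$ refer to $\mathcal B$.

**Theorem 1.** *Let $\delta\in[0,1]$ and $a,b>0$, and put $\zeta=1-2a-a/\beta$. There is a $\delta$-local sequence such that*

$$\mathcal R(\hat f_n,\mathcal H)\le n^{-a+o(1)}\quad\text{and}\quad\mathcal R(\hat f_n,\mathcal B)\le n^{-b+o(1)}$$

*if and only if $a\le\beta/(1+2\beta)$, $b\le\psi$, and at least one of the following conditions holds:*

$$\text{(A)}\quad b\le a+\frac{\zeta}{ps},\qquad\qquad\text{(B)}\quad\zeta\ge s\min\Big\{\delta,\frac a\beta\Big\}.$$

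The number $\zeta$ measures what is given up on $\mathcal H$: it vanishes when $a$ is the minimax exponent. The necessity of (A) or (B) comes from the following inequality.

**Proposition 2.** *Let $\delta\in(0,1]$, $\eta\in(0,1)$ and $0<\gamma<s\min\{\delta,\eta\}$. Suppose that $\tau=(1-\eta-\gamma)/2$ is larger than $\beta\eta$. There is $c>0$ such that every $\delta$-local sequence satisfies, for $n$ large enough,*

$$\mathcal R(\hat f_n,\mathcal H)+n^{\gamma/(ps)}\,\mathcal R(\hat f_n,\mathcal B)\ge cn^{-\tau}.$$

**Corollary 3.** *Let $(\hat f_n)$ be $\delta$-local with $\delta>0$. If it is near-minimax on $\mathcal H$, then*

$$\mathcal R(\hat f_n,\mathcal B)\ge n^{-\beta/(1+2\beta)-o(1)}.$$

*If it is near-minimax on Hölder classes of arbitrarily small order, then $\mathcal R(\hat f_n,\mathcal B)\ge n^{-o(1)}$.*

*Moreover, for $\delta\in[0,1]$, a $\delta$-local sequence that is near-minimax on all admissible classes with $\pi<p$ exists if and only if $\delta=0$.*

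The classes in the last statement are those of Theorem 6 in [Sar21].

For example, take $p=2$, $\pi=1$, $\alpha=3/4$ and $\beta=1/4$. Sart's estimator attains the pair $(a,b)=(1/6,3/10)$. A $\delta$-local rule with $\delta>0$ and $a=1/6$ has at best $b=1/6$. One with $b=3/10$ has at best $a=\max\{17/110,\ 1/6-\delta/24\}$. Both bounds are attained.

## 3. Estimation procedures

We set $\ell=(\log n)^3$ and $J=\lfloor(\log n)^{3/2}\rfloor$. Each estimator below either keeps or sets to zero each empirical coefficient of level $j\le J$, and sets all finer ones to zero. Thresholding at $t$ means keeping $\hat\theta_\lambda$ when $|\hat\theta_\lambda|>t$.

When working at level $j$, we write $h=2^{-j}$ and

$$|y|_j=\Big(h\sum_{\lambda\in\Lambda_j}|y_\lambda|^p\Big)^{1/p}.$$

### 3.1. Deterministic thresholds

For $\sigma\ge0$ and $m\in[h,1]$, let

$$\nu_\sigma(m)=\max\Big\{\sqrt{\frac{m^{-\sigma}}{nh}},\ \frac1{nh}\Big\}.$$

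This is the noise level at a place where the density has height $m^{-\sigma}$. Note that $\nu_0$ does not depend on $m$.

Given a target exponent $u\in(0,1/2)$, define

$$\sigma(u)=\frac{(1/p-u)_+}{1-u},\qquad M_j(u)=\big\{m\in[h,1]:\ m^{1/p}\nu_{\sigma(u)}(m)>n^{-u}\big\}.$$

Let $\bar m$ be the infimum of $M_j(u)$, with $\bar m=1$ if this set is empty, and let

$$t_j(u)=2\ell\,\nu_{\sigma(u)}(\bar m).$$

We denote by $\tilde\theta^u$ the coefficients thresholded at $t_j(u)$, and by $\tilde f_u$ the resulting estimator. This threshold need not dominate all the noise. It lets through only a part whose $\mathbb L^p$ norm is at most $n^{-u}$, up to logarithms.

### 3.2. Two adaptive rules

The first rule reads a whole level and nothing else. Let $\mathcal U$ be the set of multiples of $1/\log n$ in $(0,1/2)$. Let $\hat u_j$ be the largest $u\in\mathcal U$ such that

$$|\tilde\theta^u-\tilde\theta^v|_j\le2\ell^2n^{-v}\qquad\text{for all }v\in\mathcal U,\ v\le u.$$

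The estimator $\hat f_{\rm level}$ thresholds level $j$ at $t_j(\hat u_j)$. This is Lepski's method [Lep92], which was applied to the choice of wavelet thresholds in [Jud97].

The second rule uses local counts, in the manner of [JLL04, RBRTM11]. Let $\hat z_\lambda=(nh)^{-1}\sum_i\mathbb 1_{S_\lambda}(X_i)$. The estimator $\hat f_{\rm count}$ thresholds $\hat\theta_\lambda$ at

$$\hat t_\lambda=\ell\Big(\sqrt{\frac{\hat z_\lambda}{nh}}+\frac1{nh}\Big).$$

### 3.3. Risk bounds

**Theorem 4.** *Let $\mathcal F=\mathcal B^\alpha_\pi(R)$ be any admissible class. The following assertions hold for $n$ large enough.*

1. *For every $u\in(0,\psi]$, we have $\mathcal R(\tilde f_u,\mathcal F)\le(\log n)^{10}n^{-u}$.*
2. *The risks of $\hat f_{\rm level}$ and $\hat f_{\rm count}$ on $\mathcal F$ are at most $(\log n)^{10}n^{-\psi}$.*
3. *If $\alpha\ge1/\pi$, thresholding each level at $2\ell\nu_0$ also gives a risk of at most $(\log n)^{10}n^{-\psi}$.*

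The third point is essentially classical. We include it to show that the condition $\alpha<1/\pi$ in Corollary 3 is necessary. The behaviour of $\hat f_{\rm count}$ agrees with what [Sar21] anticipates for rules of this type. The powers of $\log n$ have not been optimized.

## 4. Proofs

Below, $c$ and $C$ are positive constants that do not depend on $n$, $j$ or $f$, and $n$ is large. By (W1), the sets $S_\lambda$ of one level have bounded overlap. Hence, for $q\in[1,\infty]$,

$$\Big\|\sum_{\lambda\in\Lambda_j}y_\lambda2^{-j/2}\varphi_\lambda\Big\|_q\le C\Big(2^{-j}\sum_{\lambda\in\Lambda_j}|y_\lambda|^q\Big)^{1/q},\qquad|\theta(g)|_j\le C\|g\|_p.\tag{1}$$

### 4.1. Proof of Proposition 2

We may assume that $V$ contains the constants. Let $\Phi=(\Phi_1,\dots,\Phi_d)$ be an orthonormal basis of $V$ with $\Phi_1=1$. Then $\int\Phi=e_1$, the first unit vector of $\mathbb R^d$. Since the $\Phi_k$ are linearly independent, we can choose $w=(w_1,\dots,w_d)$, with $w_k\in C_c^\infty(0,1)$, such that $\int w_k\Phi_l=\mathbb 1_{k=l}$.

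For a bounded function $g\ge0$ on $[0,1]$, let $T(g)$ be the sum of $\Phi$ over the points of a Poisson process with intensity $g$. If $g$ is random, this is understood conditionally on $g$. The following lemma is proved in Section 4.2.

**Lemma 1.** *Let $\varepsilon,K>0$. For every large enough integer $A$ and every $\mu\in[A^{1/2+\varepsilon},A]$, there is a random vector $\Theta\in\mathbb R^d$ with the following properties. It satisfies $|\Theta|\le\log A$. Its density with respect to the standard Gaussian law is at most $1+A^{-1/7}$. Finally,*

$$d_{\rm TV}\Big(T(\mu+A)-Ae_1,\ T\big(\mu+\sqrt A\,\Theta\cdot w\big)\Big)\le A^{-K}.$$

Remark: for $d=1$, an exact identity explains the lemma. Let $\Gamma_A$ be the $A$-th point of a unit-rate Poisson process on the half-line, and let $N$ be the number of points in $[0,\mu+A]$. Given $\Gamma_A$, the variable $(N-A)_+$ is Poisson with mean $(\mu+A-\Gamma_A)_+$.

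*Parameters.* Choose $j$ with $n^\eta\le2^j<2n^\eta$. We call *cells* the dyadic intervals of length $h'=2^{-j-L_n-1}$, and we set

$$\mu=nh'=n^{1-\eta+o(1)},\qquad A=\lceil n^\gamma\mu\rceil,\qquad z=A/\mu,\qquad t=\sqrt{2^jz/n}.$$

Then $n^\gamma\le z\le2n^\gamma$, $t\ge n^{-\tau}$ and $\sqrt A/\mu=n^{-\tau+o(1)}$. As $\gamma<\eta$, we also have $\mu\le A\le n$. Lemma 1 therefore applies with $\varepsilon=\tau/2$. We take $K=4/(1-\eta)$, so that $A^{-K}\le n^{-2}$.

For a cell $I$, let $\Phi_I$ and $w_I$ be the functions $\Phi$ and $w$ transported to $I$ by an affine change of variable, and extended by zero. Put $T_I=\sum_i\Phi_I(X_i)$.

*Densities in $\mathcal B$.* Let $H$ be a power of 2 with $c_0z^{-1/s}/2<H\le c_0z^{-1/s}$. Since $s<1$, we have $zH\to0$. For each dyadic interval $P\subset[0,1/2]$ of length $H$, the function

$$f_P=1+z\,\frac{\mathbb 1_P-H}{1-H}$$

is thus a density, equal to $1+z$ on $P$.

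The difference $\Delta_y^k\mathbb 1_P$ is bounded and vanishes outside a set of measure $C\min\{y,H\}$. As $\alpha<1/\pi$,

$$y^{-\alpha}\|\Delta^k_yf_P\|_\pi\le Czy^{-\alpha}\min\{y,H\}^{1/\pi}\le CzH^s\le Cc_0^s.$$

We fix $c_0$ small enough to have $f_P\in\mathcal B$.

*Densities in $\mathcal H$.* Attach independent copies $\Theta_I$ of $\Theta$ to the cells $I\subset[0,1/2]$, and define

$$g=\frac{\sqrt A}{\mu}\sum_I\Theta_I\cdot w_I,\qquad f_0(x)=1+g(x)-g(x-1/2).$$

The $k$-th derivative of $g$ is bounded by $n^{-\tau+o(1)}(h')^{-k}$, for each fixed $k\ge0$. Hence $f_0$ is a density bounded by 2. With $k=\lfloor\beta\rfloor+1$,

$$y^{-\beta}\|\Delta_y^kf_0\|_\infty\le n^{-\tau+o(1)}y^{-\beta}\min\{1,(y/h')^k\}\le n^{\beta\eta-\tau+o(1)}.$$

This tends to zero, so every realization of $f_0$ lies in $\mathcal H$. We write $\mathbb P_0$ for the joint law of $f_0$ and a sample drawn from it, and $\mathbb P_P$ for the law of a sample from $f_P$.

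*Comparison of the two laws.* The total variation distance between the binomial law with parameters $(n,q)$ and the Poisson law with mean $nq$ is at most $q$ [BH84]. Under a density $f$, the observations falling in $P$ may therefore be replaced by a Poisson process with intensity $nf\mathbb 1_P$, at a cost of at most $\int_Pf$.

After this replacement, the vectors $T_I$, $I\subset P$, are independent. Each has the law of $T(\mu+A)$ under $\mathbb P_P$, and that of $T(\mu+\sqrt A\,\Theta\cdot w)$ under $\mathbb P_0$. There are at most $n$ cells, so Lemma 1 gives

$$d_{\rm TV}\Big(\mathcal L_{\mathbb P_P}\big((T_I-Ae_1)_{I\subset P}\big),\ \mathcal L_{\mathbb P_0}\big((T_I)_{I\subset P}\big)\Big)\le(3+z)H+\frac1n\le\frac14.\tag{2}$$

Let $\Lambda(P)$ be the set of $\lambda\in\Lambda_j$ located in the middle half of $P$, and fix such a $\lambda$. Because $\gamma/s<\min\{\delta,\eta\}$, both $S_\lambda$ and the window of $\lambda$ are contained in $P$.

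Let $\lambda'$ be an index that the rule may use for $\lambda$. Its level exceeds $j_0$, since the length of $P$ tends to zero. By (W2) and (W1), there are vectors $c_{\lambda',I}$ such that

$$\varphi_{\lambda'}=\sum_{I\subset P}c_{\lambda',I}\cdot\Phi_I,\qquad h'\sum_{I\subset P}c_{\lambda',I}\cdot e_1=\int\varphi_{\lambda'}=0.$$

So $\hat\theta_{\lambda'}$ is a linear function of $(T_I)_{I\subset P}$ that does not change when $Ae_1$ is subtracted from every $T_I$. By (2), the laws of $\theta_\lambda(\hat f_n)$ under $\mathbb P_P$ and $\mathbb P_0$ are at distance at most $1/4$.

*Conclusion.* We have $\theta_\lambda(f_P)=0$. The duality between $w$ and $\Phi$ gives

$$\theta_\lambda(f_0)=tZ,\qquad Z=\sum_I\sqrt{h'}\,c_{\lambda,I}\cdot\Theta_I,\qquad h'\sum_I|c_{\lambda,I}|^2=1.$$

Only $n^{o(1)}$ cells contribute to $Z$. The joint density of their $\Theta_I$ with respect to the Gaussian law is therefore at most 2, and $\mathbb P_0(|Z|\le1/8)\le1/4$.

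With $E=\{|\theta_\lambda(\hat f_n)|\le t/16\}$, we obtain

$$\mathbb P_P(E^c)+\mathbb P_0\big(E\cap\{|Z|>1/8\}\big)\ge1/2,$$

and consequently

$$\mathbb E_P|\theta_\lambda(\hat f_n-f_P)|^p+\mathbb E_0|\theta_\lambda(\hat f_n-f_0)|^p\ge\tfrac12(t/16)^p.$$

Multiply by $2^{-j}$ and sum over $\lambda\in\Lambda(P)$ and over the $1/(2H)$ intervals $P$. The sets $\Lambda(P)$ are disjoint and contain at least $c2^j$ indices in total. By (1),

$$H^{-1}\mathcal R(\hat f_n,\mathcal B)^p+\mathcal R(\hat f_n,\mathcal H)^p\ge ct^p.$$

The result follows from $H^{-1}\le Cn^{\gamma/s}$ and $t\ge n^{-\tau}$. $\square$

### 4.2. Proof of Lemma 1

We choose the law of $\Theta$ to match characteristic functions near the origin, and then pass to total variation. The tools, Hermite corrections and the extraction of an absolutely continuous component, come from the theory of Edgeworth expansions [BR76].

A quantity is called *negligible* if it is $O(A^{-N})$ for every $N$, uniformly in $\mu$. The product $y\cdot y'$ on $\mathbb C^d$ is bilinear.

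The random vectors of the lemma take values in $\mathbb G=\mathbb Z\times\mathbb R^{d-1}$. Its dual group is $\widehat{\mathbb G}=\mathbb T\times\mathbb R^{d-1}$, where a point of the circle $\mathbb T$ is represented by its angle of least absolute value. The characteristic function of $T(g)$ is $\exp\int(e^{i\xi\cdot\Phi}-1)g$. We use the following claim, proved at the end of this subsection.

**Claim 1.** *The function $D(\xi)=\int_0^1(1-\cos(\xi\cdot\Phi))$ satisfies $D(\xi)\ge c\min\{|\xi|^2,1\}$ on $\widehat{\mathbb G}$. Moreover, the law of $T(\mu/2)$ is within $Ce^{-c\mu}$, in total variation, of a law on $\mathbb G$ whose characteristic function has $\mathbb L^1$ norm at most $C$.*

*Step 1: the law of $\Theta$.* For $y\in\mathbb C^d$, put

$$\Psi(y)=\int(e^{y\cdot\Phi}-1)w,\qquad\kappa(y)=\int(e^{y\cdot\Phi}-1-y\cdot\Phi).$$

Near zero, $\Psi(y)=y+O(|y|^2)$ and $\kappa(y)=y\cdot y/2+O(|y|^3)$. By the analytic inverse function theorem,

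$$\kappa(y)=\tfrac12\Psi(y)\cdot\Psi(y)+\rho(\Psi(y))\tag{3}$$

near zero. Here $\rho$ is analytic, has real Taylor coefficients, and satisfies $\rho(v)=O(|v|^3)$.

The function $F(v)=\exp(A\rho(v/\sqrt A))$ is bounded by $C$ on the polydisc of radius $A^{1/6}$. Its Taylor coefficients $c_{\mathbf k}$ are real. They satisfy $c_0=1$ and, by Cauchy's inequalities, $|c_{\mathbf k}|\le CA^{-|\mathbf k|/6}$.

Fix an integer $M\ge7(K+d+1)$ and define

$$Q(v)=\sum_{|\mathbf k|\le M}c_{\mathbf k}v^{\mathbf k},\qquad q(x)=\sum_{|\mathbf k|\le M}c_{\mathbf k}\,\mathrm{He}_{\mathbf k}(x),$$

where the $\mathrm{He}_{\mathbf k}$ are the monic Hermite polynomials of the standard Gaussian law $\mathcal N$. Then

$$\int e^{v\cdot x}q(x)\,\mathcal N(dx)=e^{v\cdot v/2}Q(v),\qquad\sup_{|v|\le\log A}|F(v)-Q(v)|\le A^{-M/7}.\tag{4}$$

On the ball $|x|\le\log A$, we have $q(x)=1+O(A^{-1/6}(\log A)^M)$. Let the law of $\Theta$ be proportional to $q\,\mathcal N$ restricted to this ball.

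The integral of $e^{|x|}|q(x)|$ against $\mathcal N$ outside the ball is negligible. The normalizing constant thus differs negligibly from 1, which proves the bound on the density. We also get, uniformly over $|\mathrm{Re}\,v|\le1$,

$$\mathbb Ee^{v\cdot\Theta}=e^{v\cdot v/2}Q(v)+\text{a negligible term}.\tag{5}$$

*Step 2: characteristic functions.* For large $A$, we have $\sqrt A\,|\Theta\cdot w|\le\mu/4$. Define

$$Y_1=T(\mu/2+A)-Ae_1,\qquad Y_0=T(\mu/2+\sqrt A\,\Theta\cdot w).$$

Let $\chi$ be the characteristic function of $T(\mu/2)$, and let $v=\sqrt A\,\Psi(i\xi)$. The characteristic functions of $Y_1$ and $Y_0$ are

$$\chi_1(\xi)=\chi(\xi)e^{A\kappa(i\xi)},\qquad\chi_0(\xi)=\chi(\xi)\,\mathbb Ee^{v\cdot\Theta}.$$

We show that

$$\sup_{\xi\in\widehat{\mathbb G}}|\chi_1(\xi)-\chi_0(\xi)|\le CA^{-M/7}.\tag{6}$$

Suppose first that $|\xi|>\mu^{-1/2}\log A$. Both intensities are at least $\mu/4$. So $|\chi_0(\xi)|$ and $|\chi_1(\xi)|$ are at most $e^{-\mu D(\xi)/4}$, which is negligible by Claim 1.

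Suppose next that $|\xi|\le\mu^{-1/2}\log A$. The assumption $\mu\ge A^{1/2+\varepsilon}$ gives

$$|v-i\sqrt A\,\xi|\le C\sqrt A(\log A)^2/\mu\le1.$$

Hence $|\mathrm{Re}\,v|\le1$, formula (5) applies, and $|e^{v\cdot v/2}|\le e^{1-|v|^2/2}$. There are two cases.

* If $|v|\le\log A$, then $e^{A\kappa(i\xi)}=e^{v\cdot v/2}F(v)$ by (3). The bound follows from (4) and (5).
* If $|v|>\log A$, then $e^{v\cdot v/2}Q(v)$ is negligible. So is $|e^{A\kappa(i\xi)}|=e^{-AD(\xi)}$, because $\sqrt A|\xi|\ge\log A-1$.

This proves (6).

*Step 3: total variation.* The two vectors of the lemma are obtained by adding an independent copy of $T(\mu/2)$ to $Y_1$ and to $Y_0$. Replace this copy by a vector having the law given by Claim 1. The cost in total variation is negligible.

By Fourier inversion and (6), the two modified laws have densities on $\mathbb G$ that differ by at most $CA^{-M/7}$ everywhere. The function $\Phi$ is bounded and the original intensities are at most $2A$. Both laws therefore give negligible mass to the complement of a ball of radius $CA$, whose Haar measure is $O(A^d)$.

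The total variation distance is thus at most $CA^{d-M/7}$ plus a negligible term. This is at most $A^{-K}$ for large $A$. $\square$

*Proof of Claim 1.* For $d=1$, the group $\widehat{\mathbb G}$ is compact and $D(\xi)=1-\cos\xi$, so the claim is clear. Let $d\ge2$, and let $G$ be the image of the Lebesgue measure on $[0,1]$ under $\Phi$.

The derivatives $\Phi_2',\dots,\Phi_d'$ are linearly independent. The map

$$(x_1,\dots,x_{d-1})\mapsto\sum_l(\Phi_2,\dots,\Phi_d)(x_l)$$

therefore has a nonzero Jacobian at some interior point. By the inverse function theorem,

$$G^{*(d-1)}=c_1U+(1-c_1)U'$$

for some $c_1\in(0,1)$. Here $U$ is the uniform law on the product of $\{d-1\}$ and a cube, and $U'$ is a probability measure on $\mathbb G$.

It follows that $\limsup_{|\xi|\to\infty}|\widehat G(\xi)|<1$, so $D=1-\mathrm{Re}\,\widehat G$ is bounded below at infinity. If $D(\xi)=0$, the continuous function $\xi\cdot\Phi$ is a constant whose cosine is 1, and $\xi=0$ in $\widehat{\mathbb G}$. Finally, $D(\xi)\sim|\xi|^2/2$ at zero. This proves the first assertion.

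Outside an event of probability $e^{-c\mu}$, the sum $T(\mu/2)$ has at least $\mu/4$ terms. Given their number, its law then has $(c_1U+(1-c_1)U')^{*N}$ as a convolution factor, with $N=\lfloor\mu/(4d)\rfloor$. In the binomial expansion of this factor, the terms containing $U$ fewer than twice have total mass at most $Ce^{-c\mu}$.

The law of $T(\mu/2)$ is thus within $Ce^{-c\mu}$ of $U*U*W$ for some probability measure $W$. Since $|\widehat U|^2$ is integrable, the second assertion follows. $\square$

### 4.3. Proof of Theorem 4

Let $f\in\mathcal F$. At level $j$, we write

$$\theta_\lambda=\theta_\lambda(f),\qquad\xi_\lambda=\hat\theta_\lambda-\theta_\lambda,\qquad z_\lambda=h^{-1}\int_{S_\lambda}f.$$

We denote by $y_{(k)}$ the $k$-th largest of the numbers $|y_\lambda|$, $\lambda\in\Lambda_j$, and we put $m_k=\min\{kh,1\}$. Assumption (W3) gives

$$\theta_{(k)}\le Ch^\alpha m_k^{-1/\pi}.\tag{7}$$

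Since $|\Lambda_j|\le C_02^j$, summing a harmonic series shows that

$$y_{(k)}\le xm_k^{-1/p}\ \text{ for all }k\quad\Longrightarrow\quad|y|_j\le C(j+1)x.\tag{8}$$

*The noise.* Let $q=\max\{p,\pi\}$, so that $1/q>s$. By (1) and (W3), the level-$i$ part of $f$ has supremum norm at most $C2^{is}$ and $\mathbb L^q$ norm at most $C2^{-i(1/q-s)}$. For a set $E$ of measure at most $Cm$, with $m\le1$, we deduce

$$\int_Ef\le C\sum_i\min\big\{m2^{is},\ m^{1-1/q}2^{-i(1/q-s)}\big\}\le Cm^{1-s_+}\log(2/m).$$

Taking for $E$ a union of $k$ sets $S_\lambda$ yields

$$z_{(k)}\le C(j+1)m_k^{-s_+}.\tag{9}$$

By Bernstein's inequality, there is an event $\Omega$ of probability at least $1-C2^Je^{-(\log n)^2}$ on which, at all levels $j\le J$,

$$|\xi_\lambda|+|\hat z_\lambda-z_\lambda|\le C\Big(\log n\sqrt{\frac{z_\lambda}{nh}}+\frac{(\log n)^2}{nh}\Big).\tag{10}$$

On $\Omega$, inequalities (9) and (10) give

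$$\xi_{(k)}\le\ell\,\nu_{s_+}(m_k).\tag{11}$$

All our estimators have loss at most $C2^J$, so $\Omega^c$ contributes $o(1/n)$ to the risk. The levels above $J$ contribute at most $C2^{-J(1/q-s)}=o(1/n)$. By (1), it remains to bound the error in the norm $|\cdot|_j$ on $\Omega$, and to sum over $j\le J$. We work on $\Omega$ from now on.

*The error of thresholding.* Thresholding $\hat\theta_\lambda$ at $t$ makes an error of at most

$$\min\{|\theta_\lambda|,2t\}+3|\xi_\lambda|\mathbb 1_{|\xi_\lambda|>t/2}.\tag{12}$$

Indeed, the error never exceeds $t+|\xi_\lambda|$. If $|\xi_\lambda|\le t/2$, a coefficient is kept only when $|\theta_\lambda|\ge|\xi_\lambda|$, so the error does not exceed $|\theta_\lambda|$ either.

**Claim 2.** *Let $0<u\le\psi$ and $\sigma=\sigma(u)$. Then $s_+\le\sigma$ and, for all $m\in[h,1]$,*

$$m^{1/p}\min\{h^\alpha m^{-1/\pi},\ \nu_\sigma(m)\}\le n^{-u}.$$

*Proof.* If $s>0$, the inequality $u\le(1/p-s)/(1-s)$ gives $s\le\sigma$.

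We treat the two terms in $\nu_\sigma$ separately, and bound the minimum by a geometric mean. For the first term we use the weights $(1-2u,2u)$. This gives $n^{-u}(h/m)^xm^y$, with

$$x=\alpha(1-2u)-u\ge0,\qquad y=1/p-u-s(1-2u)-\sigma u.$$

If $\sigma>0$, then $y\ge1/p-u-\sigma(1-u)=0$. If $\sigma=0$, then $s\le0$, and $y\ge0$ follows from $u\le(1/p-s)/(1-2s)$.

For the second term we use the weights $(1-u,u)$. The exponents become $x+\alpha u$ and $y+u(\sigma-s)$, which are also non-negative. $\square$

*First point.* We may assume $\pi\le p$. Otherwise $\mathcal F\subset\mathcal B^\alpha_p(R)$, and both classes have the same $\psi$. Let $t=t_j(u)$ and $\sigma=\sigma(u)$.

If $\xi_{(k)}>t/2$, then $\nu_\sigma(m_k)>\nu_\sigma(\bar m)$ by (11). Hence $m_k<\bar m$, so $m_k\notin M_j(u)$ and $\xi_{(k)}\le\ell n^{-u}m_k^{-1/p}$.

We next show that $\min\{\theta_{(k)},2t\}\le C\ell n^{-u}m_k^{-1/p}$ for every $k$.

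* Suppose that $M_j(u)$ contains some $m\le m_k$. Claim 2 gives $h^\alpha m^{1/p-1/\pi}\le n^{-u}$. As $\pi\le p$, the same holds at $m_k$, and we apply (7).
* Otherwise, $m_k\le\bar m$ and $m_k\notin M_j(u)$. Then $t\le2\ell\nu_\sigma(m_k)\le2\ell n^{-u}m_k^{-1/p}$.

By (8), uniformly in $u\le\psi$ and $j\le J$,

$$\big|\min\{|\theta|,2t_j(u)\}\big|_j+3\big|\xi\mathbb 1_{|\xi|>t_j(u)/2}\big|_j\le\ell^2n^{-u}.\tag{13}$$

With (12), this gives $|\tilde\theta^u-\theta|_j\le\ell^2n^{-u}$.

*Second point.* Let $u_0$ be the largest element of $\mathcal U$ not exceeding $\psi$. The last bound shows that $\hat u_j\ge u_0$. The error of $\hat f_{\rm level}$ at level $j$ is therefore at most $3\ell^2n^{-u_0}\le3e\ell^2n^{-\psi}$.

For $\hat f_{\rm count}$, inequality (10) implies $|\hat z_\lambda-z_\lambda|\le z_\lambda/2+C(\log n)^2/(nh)$. Together with (9) and (10), this gives

$$|\xi_\lambda|\le\hat t_\lambda/2,\qquad\hat t_{(k)}\le\ell^2\nu_{s_+}(m_k).$$

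By (12), the $k$-th largest error is at most $\min\{\theta_{(k)},2\hat t_{(k)}\}$. By (7) and Claim 2, this is at most $C\ell^2n^{-\psi}m_k^{-1/p}$. Applying (8) and summing over the levels gives a loss of at most $C(\log n)^9n^{-\psi}$.

*Third point.* If $s\le0$, then $|\xi_\lambda|\le\ell\nu_0$ by (11). The preceding argument applies with $2\ell\nu_0$ in place of $\hat t_\lambda$. $\square$

### 4.4. Proofs of Theorem 1 and Corollary 3

*Necessity.* The minimax lower bounds impose $a\le\beta/(1+2\beta)$ and $b\le\psi$. In particular, $\zeta\ge0$.

Suppose that (B) fails, which forces $\delta>0$. For small $\varepsilon>0$, Proposition 2 applies with

$$\tau=a-\varepsilon,\qquad\eta=(a-2\varepsilon)/\beta,\qquad\gamma=\zeta+2\varepsilon+2\varepsilon/\beta.$$

Since $\mathcal R(\hat f_n,\mathcal H)=o(n^{-\tau})$, we get $\mathcal R(\hat f_n,\mathcal B)\ge cn^{-\tau-\gamma/(ps)}$ for all large $n$. As $\varepsilon$ is arbitrary,

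$$\mathcal R(\hat f_n,\mathcal B)\ge n^{-a-\zeta/(ps)-o(1)}.\tag{14}$$

This implies (A).

*Sufficiency.* As in Section 4.3, we bound the error at each level $j\le J$ on $\Omega$. If $f\in\mathcal H$, inequality (11) reads $|\xi_\lambda|\le\ell\nu_0$.

At the levels with $h<n^{-a/\beta}$, we threshold at $t_j(b)$. On $\mathcal B$, the error is at most $\ell^2n^{-b}$ by (13). On $\mathcal H$, we have $|\xi_\lambda|\le t_j(b)/2$. Each error is then at most $|\theta_\lambda|\le Ch^\beta\le Cn^{-a}$, by (12).

At the remaining levels, $1/(nh)\le n^{-2a-\zeta}$, and therefore

$$\nu_0\le n^{-a},\qquad\nu_s(m)\le n^{-a}(n^{-\zeta}m^{-s})^{1/2}.\tag{15}$$

The rule used at these levels depends on which condition holds.

Suppose that (A) holds. We threshold at $t=\min\{t_j(b),2\ell n^{-a}\}$. On $\mathcal H$, each error is at most $t+|\xi_\lambda|\le3\ell n^{-a}$.

On $\mathcal B$, in view of (12) and (13), we only need to control the noise terms that exceed $\ell n^{-a}$. By (11) and (15), the inequality $\xi_{(k)}>\ell n^{-a}$ implies $m_k<n^{-\zeta/s}$. Since $s/2<1/p$, we then have

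$$m_k^{1/p}\xi_{(k)}\le\ell n^{-a-\zeta/2}m_k^{1/p-s/2}\le\ell n^{-a-\zeta/(ps)}\le\ell n^{-b}.$$

We conclude by (8). This rule is term-by-term, and hence $\delta$-local for every $\delta$.

Suppose that (B) holds. Let $D$ be the smallest power of 2 that is at least $\max\{h,n^{-\delta}\}$. Condition (B) gives $n^{-\zeta}D^{-s}\le1$. Group the indices of $\Lambda_j$ into blocks $B$, according to the dyadic interval of length $D$ that contains $x_\lambda$. Put

$$|y|_B=\Big(\frac hD\sum_{\lambda\in B}|y_\lambda|^p\Big)^{1/p},\qquad\text{so that}\quad|y|_j^p=D\sum_B|y|_B^p.$$

For $f\in\mathcal B$, inequalities (11) and (15), with $sp/2<1$, give

$$|\xi|_B^p\le(\ell n^{-a-\zeta/2})^p\,\frac hD\sum_{k\le C_0D/h}m_k^{-sp/2}\le C(\ell n^{-a})^p(n^{-\zeta}D^{-s})^{p/2}.$$

Thus $|\xi|_B\le x:=\ell^2n^{-a}$ for every block. The same bound holds for $f\in\mathcal H$.

On the block $B$, we output $\hat\theta$ if $|\hat\theta-\tilde\theta^b|_B>2x$, and $\tilde\theta^b$ otherwise. In the first case, the error is $|\xi|_B\le x<|\tilde\theta^b-\theta|_B$. In the second, it is $|\tilde\theta^b-\theta|_B\le3x$. The error on the level is therefore at most

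$$\min\big\{|\tilde\theta^b-\theta|_j,\ 3\ell^2n^{-a}\big\}.$$

This gives both rates, and the rule is $\delta$-local. $\square$

*Proof of Corollary 3.* For $a=\beta/(1+2\beta)$, we have $\zeta=0$, so (B) fails when $\delta>0$. The first assertion is then (14). The second follows by letting $\beta$ tend to zero.

For the last assertion, note that $\mathcal B^\beta_\infty(R')\subset\mathcal B^\beta_{\pi'}(R')$, and that the exponent of the latter class tends to $\beta/(1+2\beta)$ as $\pi'\uparrow p$. A sequence that is near-minimax on all admissible classes with $\pi<p$ is thus near-minimax on all admissible Hölder classes.

Some admissible classes with $\pi<p$ satisfy $\alpha<1/\pi$, so the second assertion excludes $\delta>0$. For $\delta=0$, the estimator $\hat f_{\rm level}$ has the required property by Theorem 4. $\square$
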